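# A Matching Lower Bound for Safeguarded Self-Regular Large-Update Interior-Point Methods for Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-update primal-dual interior-point methods (IPMs) based on a self-regular kernel function of barrier degree $q>1$ solve linear optimization (LO) problems in $\mathcal O(qn^{\frac{q+1}{2q}}\log\frac n\varepsilon)$ iterations, whereas small-update IPMs need only $\mathcal O(\sqrt n\log\frac n\varepsilon)$. The first bound is derived for a very cautious default step, so the gap could be a weakness of the analysis. We prove that the gap is real for every step size rule that obeys the usual ratio test, that is, goes at most a fixed fraction $\gamma<1$ of the way to the boundary. For every fixed self-regular kernel with $q>1$ we construct LO problems with $n$ variables and a perfectly centered starting point on which halving the duality gap takes at least $n^{\frac{q+1}{2q}}/(\log n)^{\mathcal O(1)}$ iterations. One problem works for all such step sizes and for all large-update targets that stay within a fixed factor of the normalized duality gap, even if they are chosen with full knowledge of the problem. In particular, under the ratio test the exponent $\frac23$ in the bound for the dynamic large-update IPM of Peng and Terlaky is exact.

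**Keywords:** Linear Optimization, Primal-Dual Interior-Point Method, Large-Update Method, Self-Regular Function, Lower Bound.

*AMS Subject Classification:* 90C05, 90C51

# 1 Introduction

The interior-point methods (IPMs) that grew out of Karmarkar's algorithm [8] display a well-known anomaly: the variants with the best worst-case bounds are not the ones that perform best in practice [3, 13]. We study this anomaly for the linear optimization (LO) problem

$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},$$

where $x\in\Re^n$ and $A$ has full row rank, and for its dual

$$(D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

Write $xs$ for the coordinatewise product and $e$ for the all-one vector. If both problems are strictly feasible, then for every $\mu>0$ exactly one feasible pair satisfies $xs=\mu e$. These pairs form the central path. A primal-dual IPM selects a target $\mu$ below $\mu_{gap}:=x^Ts/n$ and moves towards the corresponding center. A *small-update* method keeps $\mu_{gap}/\mu=1+\mathcal O(1/\sqrt n)$ and needs $\mathcal O(\sqrt n\log\frac n\varepsilon)$ iterations. A *large-update* method lets this ratio be a constant greater than one. With the classical Newton direction, its known bound is $\mathcal O(n\log\frac n\varepsilon)$ [13].

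Peng, Roos and Terlaky [11] narrowed this gap by changing the direction. Their self-regular kernel functions $\psi\in C^2(0,\infty)$ satisfy $\psi(1)=\psi'(1)=0$ and

$$\nu_1\left(t^{p-1}+t^{-1-q}\right)\le\psi''(t)\le\nu_2\left(t^{p-1}+t^{-1-q}\right),\qquad t>0, \tag{1}$$

where $\nu_1,\nu_2>0$, $p\ge1$ is the growth degree and $q$ is the barrier degree. We assume $q>1$ and use no other property of $\psi$. With $v=\sqrt{xs/\mu}$, the search direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v). \tag{2}$$

The large-update method of [11] needs $\mathcal O(qn^{\frac{q+1}{2q}}\log\frac n\varepsilon)$ iterations. For $\psi(t)=\frac12(t-\frac1t)^2$, where $p=1$ and $q=3$, Peng and Terlaky [12] obtained $\mathcal O(n^{2/3}\log\frac n\varepsilon)$ iterations with dynamically chosen targets and no inner iterations. Further adaptive methods and kernels are studied in [14, 4]. The bound $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ is reached by letting $q$ grow like $\log n$ [11]. Ai and Zhang [1] attained $\mathcal O(\sqrt n\log\frac n\varepsilon)$ with a different direction, whose two components receive different step sizes.

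The bounds in [11, 12] are proved for a default step of order at most $n^{-\frac{q+1}{2q}}$. Implementations do not take this step. They compute the maximal feasible step size $\alpha_{\max}$ and take $\gamma\alpha_{\max}$, with $\gamma=0.95$ or $0.995$ for example, or they search the interval $(0,\gamma\alpha_{\max}]$. We refer to the restriction $\alpha\le\gamma\alpha_{\max}$ as the *ratio test*. The following scheme includes every step size rule that obeys it.

---

**Algorithm 1 for LO**

**Input:** a kernel $\psi$; constants $1<\tau_1\le\tau_2$; a fraction $\gamma\in(0,1)$; an accuracy $\varepsilon>0$; a strictly feasible $(x,y,s)$ with $xs=e$.

**while** $x^Ts>\varepsilon$ **do**

1. Choose any $\mu$ with $\tau_1\le\mu_{gap}/\mu\le\tau_2$.
2. Solve system (2).
3. Choose any $\alpha$ with $0<\alpha\le\gamma\alpha_{\max}$.
4. Set $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$.

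---

Our question is whether some choice of targets and steps gives this scheme the complexity of small-update IPMs. The answer is negative. For fixed $\psi,\tau_1,\tau_2,\gamma$ there are LO problems on which *every* run of Algorithm 1 needs $n^{\frac{q+1}{2q}}/(\log n)^{\mathcal O(1)}$ iterations to halve the duality gap. Thus the exponent in the bound of [11] is exact for each fixed $q>1$. The lower bound does not cover steps that come arbitrarily close to the boundary, such as an exact line search without the ratio test. It also does not address the factor $\log\frac1\varepsilon$.

The published lower bounds that we know for reducing the gap by a constant factor do not separate large updates from small ones. Todd and Ye [15] showed that a class of long-step methods can need $\Omega(n^{1/3})$ iterations for this task. The constructions of Deza, Nematollahi and Terlaky [6] and of Allamigeon et al. [2] count turns of the central path. Such counts also constrain small-update methods, so they cannot exceed $\mathcal O(\sqrt n)$ per halving of the gap. A larger bound has to exploit the search direction itself.

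Our problems combine two known devices. The first is the parametrization of a complementary pair by its difference and its sum, which goes back to Minty [9] and was recently used for long-step IPMs in [7]. The second is repeated folding by absolute values, as in Ben-Tal and Nemirovski [5] and in Murty's triangular complementarity problems [10]. What we add is a way to make the folds drain the products $x_is_i$, and a potential function showing that no run can escape this effect.

The paper is organized as follows. Section 2 describes the action of the search direction on a single pair of variables and shows how to couple such pairs into an LO problem. Section 3 constructs the problems and proves the lower bound. Section 4 contains concluding remarks.

Throughout, $\|\cdot\|$ is the 2-norm, $t_+=\max\{t,0\}$, and a superscript $+$ marks a value after the step. Problem data are real numbers and arithmetic is exact.

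# 2 Properties of the Search Direction

Put $w=\sqrt{xs}$ and $g(w)=-\sqrt\mu\,\psi'(w/\sqrt\mu)$. The last equation of (2) then reads $s\Delta x+x\Delta s=w\,g(w)$. Integrating (1) from $1$ to $t$ gives the following estimates.

**Lemma 2.1** *There is a constant $C_1\ge1$, depending only on $p,q,\nu_1,\nu_2,\tau_2$, such that for $\frac1{2\tau_2}\le\mu\le2$:*

(i) *$-C_1w^p\le g(w)\le C_1w^{-q}$ for all $w>0$;*

(ii) *$g(w)\ge w^{-q}/C_1$ for $w\le1/C_1$;*

(iii) *$|g'(w)|\le C_1$ for $\frac12\le w\le2$;*

(iv) *$g(w)\le-\nu_1(w-\sqrt\mu)$ for $w\ge\sqrt\mu$.*

In the next two lemmas $x,s>0$ are scalars and $s\Delta x+x\Delta s=wg$. The step size $\alpha>0$ is such that $x^+=x+\alpha\Delta x$ and $s^+=s+\alpha\Delta s$ are positive. We use the coordinates

$$a=x-s,\qquad h=x+s=\sqrt{a^2+4w^2},$$

and we write

$$\kappa=\frac ah,\qquad \omega=1-\kappa^2=\frac{4w^2}{h^2},\qquad \sigma=\frac{2wg}{h}.$$

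We regard $a$ as the input of the pair and $h$ as its output. When $w$ is small, the output is close to $|a|$.

**Lemma 2.2** *The following statements hold.*

(i) *$\Delta h=\kappa\Delta a+\sigma$ and $|\sigma|\le|g|$.*

(ii) *$(w^+)^2=w^2+\zeta-\xi$, where*

$$\xi=\frac\omega4(\alpha\Delta a)^2,\qquad \zeta=\alpha wg+\frac{\alpha^2}4\sigma(2\kappa\Delta a+\sigma)=\alpha wg\left(1+\frac{\alpha(2\kappa\Delta a+\sigma)}{2h}\right).$$

(iii) *$w^+\le w+\alpha g/2$.*

(iv) *If $a\Delta a\le0$, then $\alpha|\Delta a|\le h+\alpha|\sigma|$.*

**Proof:** We have $2(s\Delta x+x\Delta s)=h\Delta h-a\Delta a$ and $h\ge2w$, which gives (i). Statement (ii) follows from $(w^+)^2=w^2+\alpha wg+\alpha^2\Delta x\Delta s$ and $4\Delta x\Delta s=(\Delta h)^2-(\Delta a)^2$. The positive numbers $x^+/x$ and $s^+/s$ have arithmetic mean $1+\alpha g/(2w)$ and geometric mean $w^+/w$, which gives (iii). For (iv) we may assume $a\le0\le\Delta a$, by exchanging $x$ and $s$. Then

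$$0<2s^+=(1+|\kappa|)(h-\alpha\Delta a)+\alpha\sigma. \qquad\square$$

The ratio test enters our analysis only through the following lemma.

**Lemma 2.3** *Suppose that $x^+\ge x/k$ and $s^+\ge s/k$. Then $w^+\ge w/k$. If in addition $g>0$ and $g\ge\frac12\sqrt k\,|\Delta a|$, then $w^+\ge w$.*

**Proof:** The first claim is clear. For the second, let $X=\alpha\Delta x/x$ and $Y=\alpha\Delta s/s$, so that $X+Y=\alpha g/w>0$. If $X,Y\ge0$ we are done. Otherwise we may assume $X<0<Y$. Then $Y\ge\alpha g/w$ and

$$2w\sqrt{|X|Y}\le x|X|+sY=\alpha|\Delta a|\le\frac{2\alpha g}{\sqrt k}\le\frac{2wY}{\sqrt k}.$$

Hence $|X|\le Y/k$, and $(w^+/w)^2=1-|X|+(1+X)Y\ge1$. $\square$

We now show that any orthogonal coupling of outputs to inputs can be realized by an LO problem.

**Proposition 2.4** *Let $Q$ be an orthogonal matrix of order $n/2$. Let $x^0,s^0\in\Re^{n/2}$ be positive with $x^0s^0=e$, and put $b=a^0-Qh^0$, where $a^0=x^0-s^0$ and $h^0=x^0+s^0$. There is an LO problem with $n$ variables, and a starting point on its central path, with the following property. Every run of Algorithm 1 has primal iterates $(x;s)$ and dual slacks $(s;x)$, where*

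$$a=Qh+b,\qquad \Delta a=Q\Delta h,\qquad s\Delta x+x\Delta s=w\,g(w). \tag{3}$$

*The direction is the unique solution of the last two equations.*

**Proof:** Let $A=(I-Q,\ -I-Q)$ and $c=(s^0;x^0)$. Since $AA^T=4I$, the matrix $A$ has full row rank. The constraint $A(x;s)=b$ is the equation $a=Qh+b$. Take $(x^0;s^0)$ as the primal starting point and $c$ as the dual slack.

Every $(x;s)$ in the null space $\mathcal L$ of $A$ satisfies $4x^Ts=\|h\|^2-\|a\|^2=0$. By polarization, exchanging the two halves of a vector maps $\mathcal L$ into $\mathcal L^\perp$. Both spaces have dimension $n/2$, so this map is onto.

Consider an iterate of the stated form. Exchanging the two halves, together with the primal and dual roles, maps system (2) to itself. The system has a unique solution, so the direction has the stated form too, and (2) reduces to (3). $\square$

# 3 The Lower Bound

Our main result is the following.

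**Theorem 3.1** *Let $\psi$ satisfy (1) with $q>1$, and let $1<\tau_1\le\tau_2$. There are constants $c_0,C>0$, depending only on $p$ and $q$, such that the following holds for all sufficiently large $\bar n$ and all integers $k$ with $3\ln\bar n\le k\le\bar n^{c_0}$.*

*There is an LO problem with $n\in[\bar n/2,\bar n]$ variables, and a strictly feasible starting point with $xs=e$, on which every run of Algorithm 1 with $\gamma\le1-1/k$ needs at least*

$$\frac{n^{\frac{q+1}{2q}}}{k^C}$$

*iterations to reach $\mu_{gap}\le1-1/k$. The condition on the targets is needed only while $\mu_{gap}>1-1/k$.*

We first describe the idea informally. Almost all pairs form a *reservoir*, whose total output falls at a speed $S\approx\sqrt n$ per unit of step size. This signal passes through $k$ stages. Each stage folds it and shrinks its range by the factor $\frac23$.

A step that moves the signal by $\delta$ cannot pass through the folds whose range is below $\delta$. So it must be absorbed earlier, and absorption lowers the products through the term $\xi$ of Lemma 2.2. This costs at least $\delta^{q+1}$ in the potential $\sum w^{q+1}$, while the barrier term restores only about $\delta/S$. Hence $\delta$ is at most about $S^{-1/q}$ on average, and about $S^{1+1/q}$ steps are needed.

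The main difficulty is that a pair with small $h$ has a large term $\sigma$, which a clever step size rule could exploit. We therefore build each stage from $m$ pairs with staggered folds, so that at most one of them has a small output at any time.

**Parameters.** Define

$$\Gamma=k^{2q+1},\qquad K=k^2\Gamma^{q+1},\qquad m=\left\lceil k^{q+1}K^{\frac q{q-1}}\right\rceil,\qquad B=m^{3q+2},\qquad \eta=B^{-1}m^{-\frac{2q}{q-1}},$$

$$D=km,\qquad d=D-k+1,\qquad M=\left\lfloor\frac{\bar n/2-D}{d}\right\rfloor,\qquad n=2(D+dM),$$

$$S=\sqrt{dM/m},\qquad \rho=S^{-1/q},\qquad \lambda=m\rho,\qquad L_j=3S\left(\tfrac23\right)^j .$$

Note that $m\ge k^{10}$ and $\sqrt M\le S\le\sqrt{kM}$. Since $k\ge3\ln\bar n$, we also have $L_{k-2}\le\rho$.

Constants in $\mathcal O$, $\Omega$ and $\Theta$ depend only on $p,q,\nu_1,\nu_2,\tau_1,\tau_2$. The symbol $o(\cdot)$ refers to $\bar n\to\infty$, uniformly in all other quantities. We write "poly" for a positive quantity bounded by $k^{C'}$, where $C'$ depends only on $p$ and $q$. Since $k\to\infty$, it absorbs constant factors. Only finitely many such exponents occur. As $q>1$, we can choose $c_0$ so small that each of these quantities satisfies

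$$\mathrm{poly}/\sqrt M=o(\rho),\qquad \mathrm{poly}\cdot\rho=o(1). \tag{4}$$

**The problem.** There are $D$ *stage pairs*, indexed by $(j,i)$ with $1\le j\le k$ and $1\le i\le m$. The reservoir consists of $d$ groups of $M$ pairs each. A bar denotes the average over $i$ within a stage.

Let $f_j\in\Re^D$ be $m^{-1/2}$ times the indicator vector of stage $j$. We use four matrices:

- $H=\sum_{j<k}f_{j+1}f_j^T$.
- $E$ is a $D\times d$ matrix whose columns are an orthonormal basis of $\{f_2,\dots,f_k\}^\perp$, chosen so that $Ee=\sqrt d\,f_1$.
- $F$ is a $d\times D$ matrix whose rows are an orthonormal basis of $\{f_1,\dots,f_{k-1}\}^\perp$.
- $J$ is the $dM\times d$ matrix whose $r$th column is $M^{-1/2}$ times the indicator vector of group $r$.

Put

$$Q=\begin{pmatrix}H&EJ^T\\ JF&I-JJ^T\end{pmatrix}.$$

This matrix is orthogonal, because $H^TH+F^TF=I$, $H^TE=0$ and $E^TE=J^TJ=I$.

At the starting point every reservoir pair has $a=0$ and $h=2$. The stage pairs are defined recursively from $u_0=0$ by

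$$a_{ji}=u_{j-1}+4i\lambda,\qquad h_{ji}=\sqrt{a_{ji}^2+4},\qquad u_j=\bar h_j-L_j .$$

All products equal one, so Proposition 2.4 gives an LO problem.

Permutations within a group commute with $Q$ and fix the starting point. By uniqueness of the direction, the pairs in a group therefore remain equal in every run. We mark their common values by hats, so that $\hat a,\hat h,\hat w\in\Re^d$. From now on $a,h,w\in\Re^D$ refer to the stage pairs. For any iterate define

$$\beta=\frac{e^T\hat h}{d},\qquad z=\sqrt M\,E(\hat h-\beta e),\qquad u_0=S(\beta-2),\qquad u_j=\bar h_j-L_j\quad(j\ge1).$$

The first equation of (3) then becomes

$$a_{ji}=u_{j-1}+4i\lambda+z_{ji},\qquad \hat a=M^{-1/2}F(h-h^0). \tag{5}$$

Our potential function is

$$\Pi=\sum_{j,i}w_{ji}^{\,q+1}.$$

We call an iterate *regular* if

$$\min_{j,i}w_{ji}\ge\frac\rho{k^2},\qquad \Pi\le2D,\qquad \|z\|\le\lambda,\qquad 2-k^{-2}\le\beta\le2. \tag{6}$$

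The starting point is regular, with $\Pi=D$. At a regular iterate, (5) gives

$$|a_{ji}-u_{j-1}|\le5m\lambda=o(1). \tag{7}$$

The first lemma shows that the reservoir drives the first stage at a speed of order $S$ and otherwise hardly interferes.

**Lemma 3.2** *At a regular iterate we have $\|\hat a\|\le\mathrm{poly}/\sqrt M$, $\hat w_r=1+o(1)$ for all $r$, and $1-1/k<\mu_{gap}\le1+o(1)$. For every admissible target,*

$$U:=-\Delta u_0=\Theta(S),\qquad \|\Delta z\|\le S/m,\qquad \Delta\hat h_r=\mathcal O(1).$$

**Proof:** We have $0\le h_{ji}-|a_{ji}|\le2w_{ji}\le2\sqrt{2D}$. By (7), $h_{ji}$ differs from $|u_{j-1}|$ by at most $R:=1+2\sqrt{2D}$. Since $|u_0|\le L_0$ and $u_j\ge-L_j$, induction gives $|u_j|\le L_j+jR$.

Consequently the outputs within each stage differ from one another by at most poly, and the outputs of stage $k$ are at most poly. As $F$ annihilates $f_1,\dots,f_{k-1}$, we get $\|Fh\|\le\mathrm{poly}$. The same holds for $h^0$, and the bound on $\hat a$ follows from (5).

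The bound $\|z\|\le\lambda\le1$ gives $\hat h_r=\beta+\mathcal O(M^{-1/2})$. Therefore

$$\hat w_r=\beta/2+\mathcal O(M^{-1/2}),\qquad |\hat\kappa_r|\le\mathrm{poly}/\sqrt M .$$

The products of the stage pairs sum to at most $3D$. Hence $\mu_{gap}=\beta^2/4+\mathcal O(M^{-1/2})$, which proves the bounds on $\mu_{gap}$. In particular Lemma 2.1 applies. It gives $\hat\sigma_r=g(\beta/2)+\mathcal O(M^{-1/2})$ and, since $\tau_1>1$, also $-g(\beta/2)=\Theta(1)$.

By Lemma 2.2(i) and (3),

$$\Delta h=\operatorname{diag}(\kappa)\left(H\Delta h+\sqrt M E\Delta\hat h\right)+\sigma,\qquad \sqrt M\Delta\hat h=\operatorname{diag}(\hat\kappa)F\Delta h+\sqrt M\hat\sigma .$$

The matrix $\operatorname{diag}(\kappa)H$ has norm at most one, and its $k$th power vanishes. Thus

$$\|\Delta h\|\le k\left(\|\hat\kappa\|_\infty\|\Delta h\|+\sqrt M\|\hat\sigma\|+\|\sigma\|\right).$$

Lemma 2.1(i) and (6) give $\|\sigma\|\le\mathrm{poly}\cdot S$, so $\|\Delta h\|\le\mathrm{poly}\cdot\sqrt M$. It follows that $|\Delta\hat h_r-g(\beta/2)|\le\mathrm{poly}/\sqrt M$. This yields $U=\Theta(S)$ and $\|\Delta z\|\le\mathrm{poly}\le S/m$. $\square$

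We call a stage pair *critical* if $h_{ji}<\lambda$.

**Lemma 3.3** *At a regular iterate the following statements hold.*

(i) *Each stage has at most one critical pair.*

(ii) *Every stage pair satisfies $-S/m\le g\le\Gamma S$, $wg\le\Gamma\rho S$ and $|\sigma|\le\Gamma S$. If it is not critical, then $|\sigma|\le2\Gamma S/m$.*

(iii) *$|\Delta u_j-\bar\kappa_j\Delta u_{j-1}|\le4S/k^2$ and $|\Delta a_{ji}|\le2U$.*

(iv) *After any step of Algorithm 1 we have $\min w^+_{ji}\ge\rho/k^2$.*

**Proof:** By (5), the inputs of two pairs in the same stage differ by at least $2\lambda$. Since $|a|<h$, this proves (i).

Statement (ii) follows from Lemma 2.1(i), the bounds $\rho/k^2\le w\le\sqrt{2D}$, the identity $\rho^{-q}=S$, and $\sigma=2wg/h$.

Averaging Lemma 2.2(i) over stage $j$, and using (i) and (ii), gives

$$|\Delta u_j-\bar\kappa_j\Delta u_{j-1}|\le\frac Sm+\frac{3\Gamma S}{m}\le\frac{4S}{k^2}.$$

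Hence $|\Delta u_j|\le U+4S/k$ for all $j$, and (iii) follows from (5).

For (iv), the ratio test gives $x^+\ge x/k$ and $s^+\ge s/k$. If $w\ge\rho/k$, then $w^+\ge\rho/k^2$. If $w<\rho/k$, then Lemma 2.1(ii) gives $g\ge k^qS/C_1\ge\sqrt k\,U$, and Lemma 2.3 gives $w^+\ge w$. $\square$

For a step of size $\alpha$, let $\delta=\alpha U$ be the displacement of the signal $u_0$. Then $\alpha S=\Theta(\delta)$. Since $\beta^+>0$, we have $\delta\le2S$. We call the step *long* if $\delta\ge m^3\rho$. Put $\bar q=(q+1)/2$ and

$$W_{ji}=\omega_{ji}^{\bar q}\,\max\{h_{ji}/\delta,\,1\}^{q-1}.$$

The next lemma is the key to the proof. It says that a long step is feasible only if the signal is absorbed somewhere.

**Lemma 3.4** *For every long step from a regular iterate there is an index $j^*\le k$ such that*

$$|\Delta u_{j-1}|\ge\frac U2\quad\text{for all } j\le j^*,\qquad \sum_{j\le j^*}\sum_iW_{ji}\ge K .$$

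**Proof:** Suppose that no such index exists. Note that $m\lambda\le\delta/m=o(\delta)$.

We first show by induction that $|\Delta u_j|\ge U/2$ for all $j$. Assume that this holds for the indices below $j$. Then $\sum_iW_{ji}<K$, and the power mean inequality gives

$$\bar\omega_j\le(K/m)^{1/\bar q}\le k^{-2}. \tag{8}$$

We claim that $1-|\bar\kappa_j|\le4k^{-2}$. If all inputs of stage $j$ have the same sign, this follows from $1-|\kappa|\le\omega$.

Otherwise (7) gives $|a_{ji}|\le10m\lambda$ for all $i$. Let $\varsigma$ be the sign of $\Delta u_{j-1}$. Every $\Delta a_{ji}$ has this sign, and $\alpha|\Delta a_{ji}|\ge\delta/3$. There are two cases for a noncritical pair.

- If $\varsigma\kappa\ge0$, then $1-\varsigma\kappa\le\omega$.
- If $\varsigma\kappa<0$, then Lemmas 2.2(iv) and 3.3(ii) give $h\ge\delta/4$. Hence $|\kappa|\le\frac12$ and $1-\varsigma\kappa\le2\omega$.

At most one pair is critical, so $1-\varsigma\bar\kappa_j\le2\bar\omega_j+2/m\le4k^{-2}$. This proves the claim.

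By Lemma 3.3(iii), each stage up to $j$ reduces the speed $|\Delta u|$ by $\mathcal O(S/k^2)$. Therefore $|\Delta u_j|\ge(1-\mathcal O(1/k))U\ge U/2$, which completes the induction. In particular, $\sum_iW_{ji}<K$ and (8) hold in every stage.

Next we bound the outputs. A stage has $\mathcal O(K)$ pairs with $\omega\ge\frac12$, and each of them has $h=\mathcal O(\delta K^{1/(q-1)})$. Their contribution to $\bar h_j$ is $\mathcal O(\delta K^{q/(q-1)}/m)=o(\delta)$. Every other pair has $h=|a|/\sqrt{1-\omega}\le(1+\omega)|a|$. With (7) and (8) we obtain

$$\bar h_j\le(1+k^{-2})|u_{j-1}|+o(\delta). \tag{9}$$

Let $l$ be the first index with $L_l<\delta/5$. Since $L_0>\delta$ and $L_{k-2}\le\rho$, we have $1\le l\le k-2$ and $L_l\ge2\delta/15$. If $j\le l$ and $|u_{j-1}|\le L_{j-1}=\frac32L_j$, then (9) gives

$$-L_j\le u_j\le\left(\tfrac12+o(1)\right)L_j. \tag{10}$$

As $|u_0|\le L_0$, induction shows that (10) holds for $1\le j\le l$.

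Applying (9) to the stages $j=l,\,l+1,\,l+2$ in turn, we find that each of them satisfies

$$\bar h_j\le\tfrac32L_l+o(\delta)<\frac\delta2\le\alpha|\Delta u_j|.$$

But $\bar h_j+\alpha\Delta u_j=\bar h_j^+$ is positive. Hence $\Delta u_l,\Delta u_{l+1},\Delta u_{l+2}\ge U/2$. Lemma 3.3(iii) now shows that $\bar\kappa_{l+1}$ and $\bar\kappa_{l+2}$ are positive. So each of these two stages has a positive input, and (7) gives

$$u_l\ge-5m\lambda,\qquad u_{l+1}\ge-5m\lambda .$$

The first inequality and (10) give $|u_l|\le\frac12L_l+o(\delta)$. Then (9) yields

$$u_{l+1}\le\tfrac12L_l-\tfrac23L_l+o(\delta)\le-\frac{\delta}{45}+o(\delta),$$

which contradicts the second inequality. $\square$

We can now estimate the change of the potential.

**Lemma 3.5** *Every step from a regular iterate satisfies*

$$\Pi^++\delta^{q+1}\le\Pi+B\alpha .$$

**Proof:** Suppose first that the step is not long, so that $S\delta^q\le m^{3q}$. By Lemma 2.2(iii), only pairs with $g>0$ can increase. For such a pair, Lemmas 2.1(i) and 3.3(ii) give

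$$(w^+)^{q+1}-w^{q+1}=\mathcal O\left(\alpha gw^q+(\alpha g)^{q+1}\right)=\mathcal O\left(\alpha\Gamma^{q+1}m^{3q}\right).$$

Also $\delta^{q+1}=\mathcal O(\alpha m^{3q})$. Summing over the $D=km$ pairs and using $k^2\Gamma^{q+1}\le m$, we get a total of $\mathcal O(\alpha B/k)$. This proves the lemma in this case.

Now let the step be long. By Lemma 2.2(ii), $0<(w^+)^2\le w^2+\zeta_+-\xi$. Hence $w^2+\zeta_+\ge\max\{w^2,\xi\}$, and

$$(w^+)^{q+1}\le(w^2+\zeta_+)^{\bar q}-\max\{w^2,\xi\}^{\bar q-1}\xi .$$

We call the subtracted term the *loss* of the pair. We call

$$(w^2+\zeta_+)^{\bar q}-w^{q+1}=\mathcal O\left(w^{q-1}\zeta_++\zeta_+^{\bar q}\right)$$

its *gain*. By Lemma 3.3 we have $\alpha|\Delta a|\le2\delta$ and $\alpha wg\le\mathcal O(\Gamma\rho\delta)\le\mathcal O(\Gamma\delta^2/m)$. We distinguish three cases.

- *The pair has $w\ge2\delta$.* Then $h\ge4\delta$, so it is not critical. The factor multiplying $\alpha wg$ in Lemma 2.2(ii) lies between $0$ and $2$. Thus $\zeta_+\le2\alpha wg_+=\mathcal O(w^2)$, and the gain is $\mathcal O(\alpha w^qg_+)=\mathcal O(\alpha)$.
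- *The pair has $w<2\delta$ and is not critical.* Then $\zeta_+=\mathcal O(\Gamma\delta^2/m)$, and the gain is $\mathcal O(\Gamma\delta^{q+1}/m)$.
- *The pair is critical.* Then $w<\delta$ and $\zeta_+=\mathcal O(\Gamma^2\delta^2)$, and the gain is $\mathcal O(\Gamma^{q+1}\delta^{q+1})$.

There are at most $k$ critical pairs. The total gain is therefore

$$\mathcal O(\alpha D)+\mathcal O(k\Gamma^{q+1}\delta^{q+1})=\mathcal O(\alpha D)+\mathcal O(K/k)\,\delta^{q+1}.$$

Since $w^2=\omega h^2/4$, the loss of a pair equals

$$(\omega/4)^{\bar q}\max\{h,\alpha|\Delta a|\}^{q-1}(\alpha\Delta a)^2 .$$

In the stages $j\le j^*$ of Lemma 3.4 we have $\alpha|\Delta a_{ji}|\ge\delta/3$, so the loss is $\Omega(W_{ji}\delta^{q+1})$. The total loss is thus $\Omega(K\delta^{q+1})$. For large $k$ this exceeds $\mathcal O(K/k)\,\delta^{q+1}+\delta^{q+1}$, and the lemma follows. $\square$

It remains to show that the iterates stay regular for long enough.

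**Proof of Theorem 3.1:** Consider any run. Let $\alpha_t$ and $\delta_t$ belong to the step from iterate $t$, and put $T_t=\sum_{t'<t}\alpha_{t'}$. We claim that if iterates $0,\dots,t$ are regular and $T_t<\eta$, then iterate $t+1$ is regular. All sums below run over the steps $0,\dots,t$.

Lemma 3.5 gives $\delta_t^{q+1}\le2D+\mathcal O(B\delta_t/S)$, so $\delta_t\le D$. Hence $\alpha_t=\mathcal O(D/S)\le\eta$ and $T_{t+1}\le2\eta$. Summing Lemma 3.5 over the steps, we obtain

$$\Pi_{t+1}+\sum\delta^{q+1}\le D+2B\eta\le2D. \tag{11}$$

Moreover $2-\beta_{t+1}=\sum\delta/S=\mathcal O(\eta)\le k^{-2}$. Together with Lemma 3.3(iv), this gives all conditions in (6) except the one on $z$.

At a regular iterate, Lemma 3.3 gives $\|\Delta h\|^2=\mathcal O(DS^2)$. Hence $\|\Delta\hat a\|^2=\mathcal O(DS^2/M)=\mathcal O(kD)$. Since also $\Delta\hat h_r=\mathcal O(1)$, the reservoir products satisfy

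$$(\hat w_r^+)^2=\hat w_r^2+\alpha\hat w_r\,g(\hat w_r)+\mathcal O(\alpha^2kD).$$

Let $\Sigma=\max_r\hat w_r^2-\min_r\hat w_r^2$. Lemma 2.1(iii) gives $\Sigma^+\le(1+\mathcal O(\alpha))\Sigma+\mathcal O(\alpha^2kD)$. As $\Sigma_0=0$ and $T_{t+1}\le1$, it follows that

$$\Sigma_{t+1}=\mathcal O\left(kD\sum\alpha^2\right).$$

By Hölder's inequality and (11),

$$\sum\delta^2\le\left(\sum\delta\right)^{1-\frac1q}\left(\sum\delta^{q+1}\right)^{\frac1q}=\mathcal O\left((\eta S)^{1-\frac1q}D\right).$$

Therefore $S\sum\alpha^2=\mathcal O(\eta^{1-1/q}D\rho)=\mathcal O(D\rho/m^2)$.

Since $\alpha_t=\mathcal O(D/S)$, iterate $t+1$ still has $\hat w_r=1+o(1)$ and $\|\hat a\|\le\mathrm{poly}/\sqrt M$. The numbers $\hat h_r=(\hat a_r^2+4\hat w_r^2)^{1/2}$ then differ from one another by $\mathcal O(\Sigma_{t+1})+\mathrm{poly}/M$. Using $\sqrt{dM}=\sqrt m\,S$ and (4), we get

$$\|z_{t+1}\|\le\mathcal O\left(\sqrt m\,kD\cdot\frac{D\rho}{m^2}\right)+\frac{\mathrm{poly}}{\sqrt M}=\mathcal O(k^3\sqrt m\,\rho)\le\lambda ,$$

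because $m\ge k^{10}$. This proves the claim.

By Lemma 3.2, regular iterates have $\mu_{gap}>1-1/k$. So if the run ever reaches $\mu_{gap}\le1-1/k$, there is a first index $N$ with $T_N\ge\eta$, and iterates $0,\dots,N$ are all regular. Hölder's inequality and (11) give

$$\Omega(\eta S)=\sum_{t<N}\delta_t\le N^{\frac q{q+1}}(2D)^{\frac1{q+1}} .$$

Thus $N\ge S^{\frac{q+1}q}/\mathrm{poly}$. Since $S^2\ge n/(4m)$, the theorem follows. $\square$

Finally, we apply the theorem to the published algorithms. The algorithm of [11] starts with $\mu=1$ and multiplies $\mu$ by $1-\theta$ whenever the proximity $\sum_i\psi(v_i)$ is below a threshold. Otherwise it takes a step that decreases the proximity.

**Corollary 3.6** *Fix $\gamma\in(0,1)$. Suppose that each of the following algorithms is run with any step sizes that meet its own requirements and satisfy $\alpha\le\gamma\alpha_{\max}$. For infinitely many $n$ there is an LO problem with $n$ variables and a centered starting point on which halving the duality gap takes*

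(i) *at least $n^{2/3}/(\log n)^{\mathcal O(1)}$ iterations of the dynamic algorithm of [12], for any fixed $\tau>10$;*

(ii) *at least $n^{\frac{q+1}{2q}}/(\log n)^{\mathcal O(1)}$ inner iterations of the algorithm of [11], for any fixed self-regular kernel with $q>1$, any fixed $\theta\in(0,1)$ and any threshold of size $\mathcal O(n)$.*

**Proof:** Take $k=\lceil3\ln\bar n\rceil$, so that $\gamma\le1-1/k$ for large $\bar n$. The targets in [12] satisfy $\tau/2\le\mu_{gap}/\mu\le\tau+1$, which gives (i).

In case (ii), every step uses $\mu\le1-\theta$. For large $k$ we therefore have $\mu_{gap}/\mu\ge1/(1-\theta/2)$ as long as $\mu_{gap}>1-1/k$. By (1), $\psi(t/\sqrt{1-\theta})=\mathcal O(\psi(t)+1)$, so the proximity is $\mathcal O(n)$ throughout. Since $\psi(t)\ge\nu_1(t-1)^2/2$, it follows that $\mu_{gap}/\mu=\|v\|^2/n=\mathcal O(1)$. Hence Theorem 3.1 applies. $\square$

# 4 Concluding Remarks

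Under the ratio test, the worst-case cost of self-regular large-update IPMs for LO has exactly the exponent $\frac{q+1}{2q}$ found in [11, 12]. On the problems of Section 3, a small-update method halves the duality gap in $\mathcal O(\sqrt n)$ iterations. A large-update method with a fixed kernel of barrier degree $q>1$ needs a polynomial factor more. Better line searches within $(0,\gamma\alpha_{\max}]$, adaptive targets within fixed ratios and amortized analyses cannot remove this factor. In particular, the practical success of these methods cannot be explained by a worst-case bound over all LO problems.

The proof uses the kernel only through Lemma 2.1. The kernel may therefore change from one iteration to the next, provided that the parameters in (1) stay fixed. The proof also makes no assumption on the neighborhood in which the iterates are kept.

Three questions remain open.

First, Theorem 3.1 allows $1-\gamma$ to tend to zero. For every $\epsilon>0$ there is an $\epsilon'>0$ such that saving a factor $n^\epsilon$ on our problems requires a step with $1-\alpha/\alpha_{\max}<n^{-\epsilon'}$. We do not know whether such steps, for example those of an unrestricted exact line search, can improve the exponent.

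Second, our bound concerns a single halving of the duality gap. It matches the upper bounds up to logarithmic factors when $\varepsilon$ is polynomially small. It does not show that the cost must be paid again for each further halving.

Third, the logarithmic losses in our construction leave open whether the factor $\log n$ is necessary for kernels with $q$ of order $\log n$.
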